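# Fundamental Limits of Predictive Uplink Grants on the Collision Channel: VC Dimension, Latency, and Prediction Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fast uplink grants let a base station (BS) serve machine type devices without scheduling requests, provided that it can predict which devices are active. This paper determines when the prediction can be learned from the grants themselves, and at what cost. The channel is a collision channel with idle/success/collision feedback. An event activates at most $k$ devices, where $k$ is known, and the active set differs in at most $\eta$ devices from a pattern of a known traffic model. The BS has $r$ rounds and may address each resource block to one device or to a group. The loss is the expected number of wasted blocks plus undelivered packets, for the worst population and active set. Downlink signaling and computation are not charged.

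For $4\le d\le k$ and $\eta\le k$, the optimal loss for the worst model of Vapnik–Chervonenkis (VC) dimension at most $d$ is shown to be
$$\Theta\Big(\eta+rd\big[(2k/d)^{1/r}-1\big]\Big),$$
with no dependence on the population size. For $r\ge2$ and $\eta=\lfloor\epsilon k\rfloor$ with $\epsilon\le1/4$, every nontrivial model of finite VC dimension has optimal loss $(\epsilon+o(1))k$. A model of infinite VC dimension is no better than having no model. Finally, for exact models without a deadline, a star number decides whether dedicated grants alone achieve loss $o(k)$. For disc-shaped events they do not.

**Index Terms:** Machine type communications, fast uplink grant, random access, traffic prediction, VC dimension.

## I. Introduction

In machine type communications (MTC), a single physical event can cause many machine type devices (MTDs) to report at once. Their packets are short and often urgent, so scheduling requests are expensive. A BS that dispenses with requests has two basic options.

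The first option is *random access*, in which many MTDs contend for each resource block (RB). It needs no knowledge of the traffic, but it wastes a constant fraction of the RBs. For Poisson arrivals and ternary feedback, the classical bounds on its capacity are $0.487$ and $0.568$ [2], [3]. The second option is the *fast uplink grant*, in which the BS predicts the active MTDs and gives each a dedicated RB [4]. Predictors for this purpose are developed in [5]–[7]. The authors in [1] take such a predictor as given and allocate grants with a sleeping bandit algorithm. Their regret bound has two linear terms, whose coefficients are unspecified functions of the prediction errors. This leaves open which traffic can be predicted well enough, how the prediction is obtained before the packets expire, and what an error costs.

Several works exploit structure in the active set. The authors in [8] use pairwise correlations to assign users to shared slots, and evaluate two heuristics on disc-shaped events. The work in [9] uses a prediction of the number of contenders to obtain the first success faster. Group testing with a known family of candidate sets is studied in [10]–[12], and conflict resolution with such a family in [13]. These hypergraph results bound the total number of tests or slots up to constant factors, in terms of the size or entropy of the family. They do not decide whether almost every RB can carry a packet.

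The main contribution of this paper is a minimax theory of uplink access with a traffic model, in which dedicated and shared grants may be combined. The loss counts wasted RBs and undelivered packets. Under the assumptions of Section II, the results are as follows.

- **Latency.** For models of VC dimension at most $d\le k$, we give an $r$-round protocol with loss $O(\eta+rd[(2k/d)^{1/r}-1])$. It knows the bound $k$ on the number of active MTDs, but not the model error $\eta$. Without a deadline, it delivers every packet and wastes $O(\eta+d\ln(2k/d))$ RBs (Theorem 1).
- **Optimality.** For each $d\ge4$, one model matches this bound for all $r$, $k\ge d$ and $\eta\le k$ (Theorem 2). For disc-shaped events and fixed $r$, the optimal loss has order $\eta+k^{1/r}$ (Theorem 3).
- **Prediction error.** For $r\ge2$ and an error fraction $\epsilon\le1/4$, the optimal loss is $(\epsilon+o(1))k$ whenever the VC dimension is finite. When it is infinite, the model gives no worst-case gain (Theorem 4).
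- **Dedicated grants.** For exact models without a deadline, dedicated grants alone achieve loss $o(k)$ if and only if a star number $s$ is finite (Theorem 5).
- **Learning across events.** We derive guarantees for unknown device utilities and, without a deadline, for an unknown model (Corollaries 1 and 2).

For a fixed exact model and no deadline, these results give three regimes for the optimal loss.

| Traffic model | Dedicated grants only | Dedicated and shared grants |
|---|---|---|
| $s<\infty$ | $O(\ln k)$ | $O(\ln k)$ |
| $s=\infty$, finite VC dimension | $k$ | $O(\ln k)$ |
| Infinite VC dimension | $k$ | at least $(1/4-o(1))k$ |

The proofs use several known tools. These are the one-inclusion predictor [14], which has also been applied to noisy labels [15], the genie argument of Molle [16], and selective sampling with the star number [17], [18]. It is also known that a learner choosing its own single queries can make many more mistakes than the VC dimension [19]. Two further ingredients are needed here. One obtains a usable training sample from a single round of random access whose load is unknown. The other bounds what arbitrary shared grants can reveal, although a success costs nothing and identifies its sender.

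Section II formulates the problem. Section III presents and analyzes the protocol, and Section IV proves its optimality. Section V classifies traffic models. Section VI treats repeated events, and Section VII concludes.

## II. System Model and Problem Formulation

### A. Traffic Model

A BS serves a finite set $\mathcal M$ of $M$ MTDs. Each MTD has a known feature in a space $\mathcal X$, such as its position. Different MTDs may have the same feature.

A *traffic model* is a family $\mathcal C$ of subsets of $\mathcal X$. We assume that it is nontrivial, meaning that some member is nonempty. A *pattern* is the set of MTDs whose features lie in a given member of $\mathcal C$. A set of features is *shattered* if each of its subsets is its intersection with some member. The VC dimension $\mathrm{VC}(\mathcal C)$ is the supremum of the sizes of finite shattered sets. For example, discs of a fixed radius, which are the events in [8], have VC dimension at most three. A list of $N$ candidate predictions has VC dimension at most $\log_2N$.

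An event activates an unknown set $A\subseteq\mathcal M$, fixed before the protocol starts. Each active MTD has one packet. The *model error* is
$$\eta(A)=\min_{P}|A\triangle P|,$$
where $P$ ranges over the patterns. It counts both missed MTDs and false alarms, which correspond to the two error types in [1]. For any $H\subseteq\mathcal M$, we write $\Delta(H)=|A\triangle H|$.

### B. Performance Metric

In each round, the BS chooses a finite number of RBs and a group of MTDs for each RB. An RB is *dedicated* if its group has one member. Every active MTD that was not delivered in an earlier round transmits on each RB whose group contains it.

An RB is *idle*, a *success*, or a *collision* when it has zero, one, or several transmitters. A success delivers the packet and identifies its sender. The BS sees the outcomes at the end of the round. We say that an RB *fails* if it is not a success.

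The *waste* is the number of RBs used minus the number of distinct packets delivered. In particular, it is at least the number of failed RBs. The *loss* $\ell$ is the waste plus the number of packets undelivered at the end. When $|A|$ has order $k$, a loss of $o(k)$ means that both the throughput and the delivery ratio tend to one.

### C. Problem Formulation

For integers $k\ge1$ and $\eta\ge0$, define
$$L_r(\mathcal C;k,\eta)=\sup_{\text{populations}}\ \inf_{r\text{-round protocols}}\ \max_{|A|\le k,\ \eta(A)\le\eta}\mathbb E[\ell]. \tag{1}$$
Protocols may be randomized. Sets $A$ satisfying the two constraints are *admissible*. The case $r=\infty$ allows any protocol that stops almost surely. We write $D_r(\mathcal C;k,\eta)$ for the value of (1) when all RBs must be dedicated, and $L_r^{\mathrm{RA}}(k)$ for its value when every set of MTDs is a pattern.

For $1\le d\le k$, put
$$\Phi_r=rd\big[(2k/d)^{1/r}-1\big],\qquad \Phi_\infty=d\ln(2k/d).$$
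Then $\Phi_r$ decreases to $\Phi_\infty$. Below, $c$ and $C$ denote positive absolute constants that may change from line to line.

## III. Proposed Hybrid Grant Framework and Algorithm

Throughout this section, $\mathrm{VC}(\mathcal C)\le d$ and $1\le d\le k$.

### A. Prediction from a Sample

Suppose that the BS knows which MTDs in a set $S$ are active. It can then compute
$$a(S)=d+\min_P|(A\triangle P)\cap S|.$$
For $i\in S$, we have $a(S\setminus i)\ge\max\{1,a(S)-1\}\ge a(S)/2$.

We use the following theorem from [14]. For every family of VC dimension at most $D$, there is a prediction rule with this property: whenever $A$ agrees on $S$ with a member of the family, at most $D$ elements $i\in S$ are mispredicted from the statuses of $S\setminus i$.

**Lemma 1.** *There is a rule that computes, from $S$ and $A\cap S$, a set $h(S)$ agreeing with $A$ on $S$, such that for all $A$ and $S$,*
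$$\big|\{i\in S: i\in A\triangle h(S\setminus i)\}\big|\le30\,a(S).$$

*Proof.* Let $\mathcal F_j$ consist of the sets within Hamming distance $j$ of a pattern, and put $m=d+j$. If $\mathcal F_j$ shatters $n\ge m$ MTDs, Sauer's lemma gives $2^n\le(en/m)^{2m}$. This fails for $n\ge10m$, so $\mathrm{VC}(\mathcal F_j)\le10(d+j)$.

Define $h(S)$ outside $S$ by the rule of [14] for $\mathcal F_{a(S)-d+1}$. Fix $S$, and let $j=a(S)-d$. Each $h(S\setminus i)$ uses the rule for $\mathcal F_j$ or for $\mathcal F_{j+1}$. Both families have a member that agrees with $A$ on $S$. The number of errors is therefore at most $10(d+j)+10(d+j+1)\le30a(S)$. ∎

**Lemma 2.** *Let $S$ contain each MTD $i$ independently with probability $\pi_i<1$, where $\pi_i/(1-\pi_i)\ge\omega$. Put $\Delta=\Delta(h(S))$ and $a=a(S)$. Then, for every $z>0$,*
$$\omega\,\mathbb E[\Delta/a]\le60,\qquad \omega\,\mathbb E[\Delta\,\mathbf 1\{a\le z\}]\le60\,\mathbb E[\min\{a,z\}].$$

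*Proof.* Adding $i$ to a set that omits it multiplies the probability of that set by $\pi_i/(1-\pi_i)$. Hence, for every $g\ge0$,
$$\omega\,\mathbb E\sum_{i\notin S}g(S,i)\le\mathbb E\sum_{i\in S}g(S\setminus i,i).$$
First take $g(S,i)=\mathbf 1\{i\in A\triangle h(S)\}/a(S)$. By Lemma 1, the sum on the right is at most $30a\cdot2/a=60$.

Next take $g(S,i)=\mathbf 1\{i\in A\triangle h(S),\ a(S)\le z\}$. The sum on the right vanishes unless $a\le2z$. In that case it is at most $30a\le60\min\{a,z\}$. ∎

### B. Proposed Algorithm

The BS maintains a predicted set $H$, which contains all delivered MTDs, and an estimate $\mu>0$ of $\Delta(H)$. A *probe* with rate $p\in(0,1)$ takes one round and has three steps.

1. Select each MTD of $H$ independently with probability $p$. Give a dedicated RB to each selected MTD that is undelivered.
2. Open a Poisson number of shared RBs, with mean $p\mu$. For each one, independently draw $V$ uniformly from $[0,1]$, and include each MTD outside $H$ independently with probability $1-e^{-V/\mu}$.
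3. Let $S$ consist of the selected MTDs, the senders of successful shared RBs, and all members of idle shared RBs. Let $Q$ be the sum of $V/\mu$ over the idle shared RBs. Return $h(S)$ and $\nu=a(S)/Q$, where $\nu=\infty$ if $Q=0$.

The status of every MTD in $S$ is known. Because of the factor $V$, an underestimate of the load reduces the sampling rate only polynomially. The statistic $Q$ measures the rate actually obtained.

> **Algorithm 1: Hybrid Grant Allocation**
>
> Set $R=\min\{r,\lfloor\log_2(2k/d)\rfloor\}$, $\rho=(2k/d)^{1/R}$, and $p_t=\rho^{t-R}$. Initialize $H=\emptyset$ and $\mu=k$.
>
> For $t=1,\dots,R-1$:
> - Run seven independent probes with rate $p_t$ in the same round. An MTD selected by several probes receives at most one dedicated RB.
> - Let $(h_j,\nu_j)$ be their outputs, and put $\nu^*=\max_j\nu_j$.
> - If $\nu^*\le\mu$, replace $H$ by the majority vote of $h_1,\dots,h_7$, and replace $\mu$ by $\nu^*$. Otherwise, keep $H$ and double $\mu$.
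> - Add all delivered MTDs to $H$.
>
> In round $R$, give a dedicated RB to every undelivered MTD in $H$.

### C. Loss Analysis of the Proposed Algorithm

**Lemma 3.** *Fix $A,H,\mu,p$. Put $Z=\Delta(H)/\mu$ and $\beta=d/p+\eta(A)$. The error $\Delta=\Delta(h(S))$ and the estimate $\nu$ of a probe satisfy*
$$\mathbb E[\Delta/\nu]\le120, \tag{2}$$
$$\mathbb E\big[\min\{\mu,\nu\}+\Delta\,\mathbf 1\{\nu\le\mu\}\big]\le C\beta(1+Z)^2. \tag{3}$$

*Proof.* Let $F=|A\setminus H|$ and $u=\int_0^1ve^{-vF/\mu}\,dv\le1$. Restricting the integral to $v\le1/(1+Z)$ gives
$$1/u\le6(1+Z)^2. \tag{4}$$

Classify the shared RBs by the set of active MTDs that they contain. The classes form independent Poisson processes. The values of $V$ in the idle class have intensity $p\mu e^{-vF/\mu}$, so
$$\mathbb E[Q]=pu,\qquad \mathrm{Var}(Q)\le pu/\mu. \tag{5}$$
For each $i\in A\setminus H$, the number of shared RBs on which $i$ succeeds is Poisson with mean
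$$w=p\mu\int_0^1(1-e^{-v/\mu})e^{-v(F-1)/\mu}\,dv.$$
The inequalities $xe^{-x}\le1-e^{-x}\le x$ give $pu\le w\le p$.

It follows that, conditionally on $Q$, the MTDs belong to $S$ independently. The inclusion probability is $p$ in $H$, is $1-e^{-w}$ in $A\setminus H$, and is $1-e^{-Q}$ elsewhere. Thus Lemma 2 applies with $\omega=\min\{Q,pu\}$. Comparison with a pattern nearest to $A$ also gives
$$\mathbb E[a(S)\mid Q]\le d+\eta(A)(p+Q). \tag{6}$$

For $Q>0$, we have $1/\omega\le1/Q+1/(pu)$. The first part of Lemma 2 gives $\mathbb E[\Delta/\nu]\le60\,\mathbb E[1+Q/(pu)]=120$, which is (2).

By (5) and Chebyshev's inequality, $\Pr(Q<pu/2)\le4/(\mu pu)$. Using (6) on the complementary event,
$$\mathbb E[\min\{\mu,\nu\}]\le\frac{2\beta}{u}+\eta(A)+\frac4{pu}\le\frac{6\beta}{u}.$$
Finally, apply the second part of Lemma 2 with $z=\mu Q$. Since $\mathbb E[a(S)]\le2p\beta$,
$$\mathbb E[\Delta\,\mathbf 1\{\nu\le\mu\}]\le60\,\mathbb E[\min\{\mu,\nu\}]+\frac{60\,\mathbb E[a(S)]}{pu}\le\frac{480\beta}{u}.$$
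Together with (4), this proves (3). ∎

Bound (2) does not involve $Z$. This is why a poor load estimate in one round does not compound in later rounds.

**Theorem 1.** *Let $\mathrm{VC}(\mathcal C)\le d$, $1\le d\le k$, and $1\le r\le\infty$. For every population and every $A$ with $|A|\le k$, Algorithm 1 satisfies*
$$\mathbb E[\ell]\le C\big(\eta(A)+\Phi_r\big).$$
*For $r=\infty$, it can be extended to deliver every packet, with the same bound.*

*Proof.* Let $H_t$ and $\mu_t$ be the values at the start of round $t$. Put $\Delta_t=\Delta(H_t)$ and $Z_t=\Delta_t/\mu_t$. Adding delivered MTDs to $H$ never increases its error.

*Step 1: the estimates remain reliable.* An MTD misclassified by the majority is misclassified by at least four probes. One of these is among the four probes with the smallest errors. Hence the error of the majority is at most four times the median of the $\Delta(h_j)$.

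If $\nu^*\le\mu_t$ and $Z_{t+1}>x$, at least four probes therefore have $\Delta(h_j)/\nu_j>x/4$. Given the past, the probes are independent. By (2) and Markov's inequality, this event has probability at most $35(480/x)^4$. If instead $\nu^*>\mu_t$, then $Z_{t+1}\le Z_t/2$. Consequently,
$$\mathbb E[Z_{t+1}^3]\le C+\mathbb E[Z_t^3]/8.$$
Since $Z_1\le1$, the moments $\mathbb E[Z_t^3]$ are bounded by an absolute constant.

*Step 2: the error decreases.* In both branches of the update,
$$\Delta_{t+1}+\mu_{t+1}\le(2+Z_t)\sum_{j=1}^7\min\{\mu_t,\nu_j\}+\sum_{j=1}^7\Delta(h_j)\mathbf 1\{\nu_j\le\mu_t\}.$$
By (3), the conditional mean of the right side is at most $C(d/p_t+\eta(A))(1+Z_t)^3$. Step 1 gives
$$\mathbb E[\Delta_{t+1}+\mu_{t+1}]\le C\big(d/p_t+\eta(A)\big). \tag{7}$$
This also holds for $t=0$, because $\Delta_1+\mu_1\le2k=d/p_0$.

*Step 3: summation.* Count every shared RB as wasted. A dedicated RB is wasted only if its MTD is inactive. Thus round $t<R$ has expected waste at most $7p_t\mathbb E[\Delta_t+\mu_t]$. The last round and the undelivered packets contribute $\Delta_R$. Since $p_R=1$ and $\rho\ge2$, (7) yields
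$$\mathbb E[\ell]\le C\sum_{t=1}^Rp_t\big(d/p_{t-1}+\eta(A)\big)\le C\big(Rd\rho+\eta(A)\big).$$
If $R=r$, then $Rd\rho\le2\Phi_r$. Otherwise $\rho\le4$, and $Rd\rho\le4d\log_2(2k/d)\le6\Phi_r$.

For $r=\infty$, finish by running the binary tree algorithm on $\mathcal M\setminus H_R$. It delivers an unknown number $n$ of packets using $O(1+n)$ RBs in expectation [2], [20]. Here $n\le\Delta_R$, so (7) bounds the added waste. ∎

In particular, two rounds give loss $O(\eta+\sqrt{dk})$, and about $\log_2(2k/d)$ rounds give loss $O(\eta+d\ln(2k/d))$.

## IV. Optimality of the Proposed Algorithm

In each lower bound, $A$ is drawn at random. We may then fix the random choices of the protocol and treat it as deterministic.

### A. Independent Activity

The next lemma adapts the genie argument of [16].

**Lemma 4.** *Suppose that each of $n$ MTDs is independently inactive with probability $\delta\le1/5$. Then every protocol has $\mathbb E[\ell]\ge\delta n$.*

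*Proof.* Process the RBs one at a time. For each RB, a genie inspects previously uninspected members until two transmitters are known or no such member remains. The inspected statuses determine the outcome, and uninspected MTDs keep their prior distribution.

Consider an RB that causes at least one inspection. If it has no known transmitter and exactly one uninspected member, it causes one inspection and fails with probability $\delta$. In every other case, it collides with probability at least $(1-\delta)^2\ge16/25$, and it causes at most $2/(1-\delta)\le5/2$ inspections in expectation. The failure probability is thus always at least $\delta$ times the expected number of inspections.

An MTD that is never inspected is not delivered, and it is active with conditional probability $1-\delta\ge\delta$. Adding the two contributions proves the lemma. ∎

All subsets of a population of size at most $k$ are admissible if its features are distinct and shattered, or if it has at most $\eta$ members. Therefore, for every model and every $r$,
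$$L_r(\mathcal C;k,\eta)\ge\tfrac15\min\big\{k,\ \max\{\mathrm{VC}(\mathcal C),\eta\}\big\}. \tag{8}$$

### B. The Tradeoff Between Latency and Loss

**Theorem 2.** *For every $d\ge4$, there is a model $\mathcal C_d$ of VC dimension at most $d$ such that*
$$L_r(\mathcal C_d;k,\eta)\ge c(\eta+\Phi_r)$$
*for all $k\ge d$, $0\le\eta\le k$, and $1\le r\le\infty$.*

*Proof.* By (8) and monotonicity in $\eta$, it suffices to prove the bound $c\Phi_r$ for $\eta=0$.

*Step 1: the model.* The feature space has $b=\lfloor d/4\rfloor\ge d/7$ blocks. Each block is a copy of the set of infinite sequences over $\mathbb Z_3$. A member of $\mathcal C_d$ is specified by one sequence $y$ per block. It contains a feature $x$ of that block if $x\ne y$ and $y_q=x_q+1$ at the first position $q$ where they differ.

To bound the VC dimension, let $G$ be a finite nonempty subset of one block. Let $f(G)$ count its intersections with members, other than $\emptyset$ and $G$. We claim that $f(G)\le5(|G|-1)$, which is clear for singletons.

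Otherwise, split $G$ into $G_0,G_1,G_2$ by the digit following its longest common prefix. The number $g$ of nonempty parts is two or three. An intersection counted by $f$ requires $y$ to begin with this prefix. If the next digit of $y$ is $z$, the intersection is $G_{z-1}$ together with an intersection with $G_z$. By induction,
$$f(G)\le\sum_{G_z\ne\emptyset}\big(f(G_z)+2\big)+(3-g)\le5|G|-4g+3\le5(|G|-1).$$
Five points thus have at most $22$ intersections and are not shattered. Hence $\mathrm{VC}(\mathcal C_d)\le4b\le d$.

*Step 2: the instance.* Choose $N$ with $3^N\le k/b<3^{N+1}$. In each block, place one MTD at every sequence that vanishes after position $N$. There are at most $k$ MTDs. Draw the first $N+1$ digits of each $y$ independently and uniformly, and set the others to zero.

Let $r$ be finite. A genie will maintain a revealed prefix $v$ of $y$ in each block. An MTD is *open* if $|v|\le N$ and its feature begins with $v$. The status of every other MTD is known. We maintain three invariants:

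- the revealed prefixes determine all past outcomes;
- the unrevealed random digits are independent and uniform;
- no open MTD has been delivered.

An open MTD is active with probability at least $1/3$, and inactive with probability at least $1/3$. Moreover, any two open MTDs are both active with probability at least $1/9$. This is immediate if they lie in different blocks or have the same next digit. Otherwise $|v|<N$, and their next digits are $z$ and $z+1$. With probability $1/3$, the next digit of $y$ is $z+1$, which activates the first and leaves the second open.

Consequently, an RB containing an open MTD fails with probability at least $1/9$. Let $m_t$ be the number of such RBs in round $t$, and let $W$ be the total waste. Then
$$\sum_{t=1}^r\mathbb E[m_t]\le9\,\mathbb E[W]. \tag{9}$$

*Step 3: one group distinguishes few prefixes.* Let $G$ be a set of open MTDs in one block. Call an extension $w$ of $v$, with $|w|\le N$, *unresolved for $G$* if both of the following hold:

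- some MTD of $G$ begins with $w$;
- when $y$ begins with $w$, at most one MTD of $G$ that does not begin with $w$ is active.

At most three words of each length are unresolved for $G$. Indeed, of two distinct words of equal length, one, taken as the prefix of $y$, activates all MTDs that begin with the other. Four unresolved words would form six pairs. One of the four would then activate MTDs of $G$ under two of the others, a contradiction.

*Step 4: revelation.* In round $t$, the genie processes the blocks in order. Here "open" refers to the start of the round. An RB is *live* at block $j$ if it contains an open MTD of block $j$ and fewer than two active open MTDs of earlier blocks. Let $m_{t,j}$ be the number of live RBs, and associate with each its set $G$ of open members in block $j$.

The genie reveals further digits of block $j$ for as long as the current prefix is unresolved for one of these sets. When it stops, each $G$ either has two members known to be active or has all its statuses known. It follows by induction over the blocks that liveness and all outcomes are determined by revealed digits.

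A successful RB is live at every block where it has open members, and it never has two active open members. After the revelation, none of its members is still open. Since digits are revealed by a stopping rule, all three invariants are preserved.

Each block at which an RB is live supplies an active open member with conditional probability at least $1/3$. This happens at most twice per RB, so
$$\sum_j\mathbb E[m_{t,j}]\le6\,\mathbb E[m_t]. \tag{10}$$

Let $J_{t,j}$ be the number of digits revealed in block $j$. Condition on everything revealed before, and write $m=m_{t,j}$. Step 3 gives $\Pr(J_{t,j}>q)\le3m\,3^{-q}$. For $m\ge1$, the conditional mean of $J_{t,j}$ is therefore at most
$$\sum_{q\ge0}\min\{1,3m\,3^{-q}\}\le\log_3m+4.$$
For $m=0$ it is zero. By Jensen's inequality,
$$\mathbb E[J_{t,j}]\le\log_3\big(1+81\,\mathbb E[m_{t,j}]\big). \tag{11}$$

*Step 5: counting digits.* Let $n_j$ be the number of open MTDs in block $j$ at the start of round $r$. At that time, at most $\log_3(1+81n_j)$ of the $N+1$ random digits of block $j$ are unrevealed.

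Let $U$ be the final number of undelivered packets. Round $r$ delivers at most $m_r$ open MTDs, so $\sum_j\mathbb E[n_j]\le3\,\mathbb E[m_r+U]$. With (9) and (10), this gives
$$\Sigma:=\sum_{t<r}\sum_j\mathbb E[m_{t,j}]+\sum_j\mathbb E[n_j]\le54\,\mathbb E[\ell].$$
The sum $\Sigma$ has $rb$ terms. By (11) and concavity,
$$b(N+1)\le rb\log_3\Big(1+\frac{81\Sigma}{rb}\Big).$$
Since $3^{N+1}>k/b\ge2k/d$, we obtain $\mathbb E[\ell]\ge c\Phi_r$.

Finally, consider a protocol without a deadline. Stopping it after $r$ rounds increases its expected loss by at most $k$ times the probability that it has not yet stopped. Letting $r\to\infty$ completes the proof. ∎

### C. Geometric Events

For fixed $r$, the same dependence on $k$ occurs in simple models. Say that $\mathcal C$ has *arbitrarily long chains* if, for every $n$, there are distinct features $x_1,\dots,x_n$ such that every initial segment, including the empty one, is their intersection with a member. Discs have this property: slide a disc over a short line segment.

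**Theorem 3.** *If $\mathcal C$ has arbitrarily long chains, $r<\infty$, and $\eta\le k$, then $L_r(\mathcal C;k,\eta)\ge c_r(\eta+k^{1/r})$, where $c_r>0$ depends only on $r$.*

*Proof.* Order the MTDs along a chain, and let $A=\{1,\dots,y\}$. Consider any state in which $y$ is uniform on an interval of $n$ integers and no MTD above its left endpoint has been delivered. We show by induction on $r$ that the expected remaining loss $f$ of any $r$-round protocol satisfies $1+f\ge c_rn^{1/r}$. We may assume $n\ge6$.

Call an index $g$ *central* if $1/4\le\Pr(y\ge g)\le3/4$. There are at least $n/3$ central indices. For an RB of the first round, let $g_1<g_2$ be its two smallest undelivered members, taken as infinite if absent. We call them its *cut points*.

The RB is idle if $y<g_1$, collides if $y\ge g_2$, and otherwise delivers $g_1$. If it has a central cut point, it fails with probability at least $1/4$. Hence there are at most $8f$ central cut points.

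If $r=1$, every other central MTD is undelivered and is active with probability at least $1/4$. Thus $n/3\le12f$.

If $r\ge2$, the cut points divide the central range into at most $8f+1$ intervals, of sizes $n_i$. Given that $y$ lies in one of them, the outcomes are fixed and the state again has the assumed form. Put $\alpha=1/(r-1)$. Induction and convexity give
$$1+f\ge\sum_i\frac{n_i}{n}\,c_{r-1}n_i^{\alpha}\ge\frac{c_{r-1}}3\Big(\frac{n}{24(1+f)}\Big)^{\alpha}.$$
Rearranging completes the induction.

Now take $k$ MTDs and $n=k+1$. By (8), the optimal loss is also at least $\max\{1,\eta\}/5$. The theorem follows after decreasing $c_r$. ∎

With Theorem 1, this shows that the optimal loss for discs has order $\eta+k^{1/r}$ for each fixed $r$. When $\eta=0$, one round loses a constant fraction of $k$, while two rounds lose only order $\sqrt k$.

## V. Classification of Traffic Models

### A. The Exact Cost of Prediction Errors

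**Lemma 5.** *Let $\mathrm{VC}(\mathcal C)\le d$, $d\ge1$, and $k\ge2$. One round with $m$ shared RBs yields a pattern $H$ such that, for every $|A|\le k$,*
$$\mathbb E[\Delta(H)]\le\eta(A)+Ck\sqrt{d/m}.$$

*Proof.* Include each MTD in each RB independently with probability $1/k$. An RB is idle with probability $q=(1-1/k)^{|A|}\ge1/4$. It delivers a member of a pattern $P$ with probability $\sigma(P)=q|A\cap P|/(k-1)$.

Let $\hat q$ and $\hat\sigma(P)$ be the empirical frequencies. Put $\hat n(P)=\min\{k,(k-1)\hat\sigma(P)/\hat q\}$, with value $k$ if $\hat q=0$. Treating the cases $\hat q\ge1/8$ and $\hat q<1/8$ separately gives
$$\big|\hat n(P)-|A\cap P|\big|\le32k\big(|\hat\sigma(P)-\sigma(P)|+|\hat q-q|\big).$$

For $m$ independent identically distributed observations, the expected uniform deviation over a class of VC dimension at most $d$ is at most $C\sqrt{d/m}$ [21]. Hence the maximum $\Gamma$ of the left side over all patterns satisfies $\mathbb E[\Gamma]\le Ck\sqrt{d/m}$.

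Choose $H$ to minimize $|P|-2\hat n(P)$. Since $\Delta(P)=|A|+|P|-2|A\cap P|$, we have $\Delta(H)\le\eta(A)+4\Gamma$. ∎

The last step is the usual device in learning from positive and unlabeled examples.

**Theorem 4.**

(a) *If $\mathrm{VC}(\mathcal C)<\infty$, $2\le r\le\infty$, and $0\le\epsilon\le1/4$, then*
$$\lim_{k\to\infty}\frac{L_r(\mathcal C;k,\lfloor\epsilon k\rfloor)}{k}=\epsilon.$$

(b) *If $\mathrm{VC}(\mathcal C)=\infty$, then $L_r(\mathcal C;k,\eta)=L_r^{\mathrm{RA}}(k)$ for all $r,k,\eta$. Moreover, $\liminf_{k\to\infty}L_r^{\mathrm{RA}}(k)/k\ge1/4$.*

*Proof.* For the upper bound in (a), apply Lemma 5 with $m=\lceil d^{1/3}k^{2/3}\rceil$. In the second round, give dedicated RBs to the undelivered MTDs of $H$. The expected loss is at most
$$m+\mathbb E[\Delta(H)]\le\eta(A)+Cd^{1/3}k^{2/3}.$$

For the lower bound, assume $\epsilon>0$. Place $n=\lfloor(1+\epsilon)(k-k^{2/3})\rfloor$ MTDs at one feature belonging to a member of $\mathcal C$. The whole population is then a pattern. Let each MTD be independently inactive with probability $\delta=\epsilon/(1+\epsilon)\le1/5$. By Chebyshev's inequality, $A$ is admissible with probability $1-o(1)$.

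Take a protocol whose expected loss is at most $L$ on admissible sets. Fix $K>1$, and stop the protocol before any round that would bring its total above $Kn$ RBs. The new loss is always at most $(K+1)n$. It is also at most $(K+1)/(K-1)$ times the original loss, because a stopped run would have wasted at least $(K-1)n$ RBs. Lemma 4 gives
$$(1-o(1))\epsilon k=\delta n\le\frac{K+1}{K-1}L+o(k).$$
Letting $k\to\infty$ and then $K\to\infty$ proves (a).

For (b), a protocol that ignores the model gives $L_r\le L_r^{\mathrm{RA}}$. Conversely, a population of any size can be placed on a shattered set, which makes every subset a pattern. The last assertion follows from the lower bound above with $\epsilon=1/4$, since that argument did not use finite VC dimension. ∎

Thus, in this range, each model error costs asymptotically one unit of loss. The cost of identifying the event is of lower order.

### B. When Dedicated Grants Suffice

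Let $s$ be the supremum of all $n$ for which there are features $x_1,\dots,x_n$ and members $C_1,\dots,C_n$ of $\mathcal C$ with $x_i\in C_j$ exactly when $i=j$. This is the star number of [18], centered at the empty set. It satisfies $s\ge\mathrm{VC}(\mathcal C)$.

**Theorem 5.** *If $s=\infty$, then $D_r(\mathcal C;k,\eta)=k$ for all $r,k,\eta$. If $s<\infty$, then*
$$\tfrac12\min\{s-1,k\}\le D_\infty(\mathcal C;k,0)\le s(2+\ln k),$$
*and the upper bound is met by a protocol that delivers every packet.*

*Proof.* For the lower bounds, place $k$ MTDs at each of $x_1,\dots,x_n$, and activate one of these clusters uniformly at random. Consider the run in which every RB is idle, and order the clusters by the first RB addressed to them. Put clusters that are never addressed last.

If the $j$th cluster is active, then either $j-1$ RBs fail or its $k$ packets are lost. The expected loss is therefore at least $\frac1n\sum_{j=1}^n\min\{j-1,k\}$. This is at least $\frac12\min\{n-1,k\}$, and it tends to $k$ as $n\to\infty$. Issuing no grants has loss at most $k$.

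For the upper bound with $s<\infty$, give the MTDs independent uniform labels in $[0,1]$. Let $S_t$ be the set of MTDs with labels at most $t$. To *poll* an MTD is to give it a dedicated RB.

In the first phase, consider all patterns that are consistent with the observations and contain an unpolled MTD of $S_{1/k}$. Poll an inclusion-minimal set of such MTDs that meets all these patterns, and repeat until no such pattern remains.

By minimality, each polled MTD is the only member of the polled set in some pattern. So each step uses at most $s$ RBs. A step that finds no packet ends the phase. Since $A$ is a pattern, the phase determines $A\cap S_{1/k}$. It uses at most $s(1+|A|/k)\le2s$ RBs in expectation.

In the second phase, visit the remaining MTDs in increasing order of label. Poll $i$ exactly when some pattern contains $i$ and agrees with $A$ on all earlier MTDs. Every active MTD is polled, so every unpolled MTD is known to be inactive.

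For $i\notin A$, let $g_i(t)$ be the probability that some pattern contains $i$ and agrees with $A$ on $S_t\setminus i$. At most $s$ inactive members of $S_t$ have this property, because the pattern of each excludes all the others. Hence $t\sum_{i\notin A}g_i(t)\le s$. The expected waste of the second phase is
$$\int_{1/k}^1\sum_{i\notin A}g_i(t)\,dt\le s\ln k.\qquad∎$$

Nested events, such as a front advancing from a known origin, have $s=1$. Closed discs have $s=\infty$ even in a bounded cell, since each point of a circle can be isolated by an externally tangent disc. For such events, dedicated grants alone do no better in the worst case than issuing no grants, whereas Theorem 1 gives loss $O(\sqrt k)$ in two rounds when $\eta=0$.

## VI. Learning Across Events

Consider a fixed sequence of active sets $A_1,\dots,A_T$, each of size at most $k$, where $k\ge2$.

### A. Unknown Utilities

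As in [1], let the packets of MTD $i$ have utilities in $[0,1]$ with unknown mean $\theta_i$. We take these utilities to be independent and identically distributed, and observed on delivery. At most $l$ RBs may be used per event. Regret is measured in mean utility against a scheduler that knows $A_t$ and all $\theta_i$.

**Corollary 1.** *For a known model of VC dimension at most $d$, with $d\ge1$, two rounds per event suffice for expected regret at most*
$$\sum_{t=1}^T\eta(A_t)+CTd^{1/3}k^{2/3}+C\sqrt{lMT\ln(2MT)}.$$

*Proof.* Let $m=\lceil d^{1/3}k^{2/3}\rceil$. The bound is trivial if $m\ge l$. Otherwise, at the start of each event, compute the upper confidence index [22]
$$I_i=\min\Big\{1,\ \hat\theta_i+\sqrt{2\ln(2MT)/n_i}\Big\}.$$
Here $\hat\theta_i$ is the mean of the $n_i$ utilities observed so far, and $I_i=1$ if $n_i=0$. Obtain $H$ from Lemma 5. Then serve the set $B$ of its $l-m$ members with the largest indices, or all of $H$ if it is smaller.

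Let $B^*$ be the set served by the informed scheduler. Since the indices lie in $[0,1]$,
$$\sum_{i\in B^*}I_i\le|A_t\setminus H|+m+\sum_{i\in B}I_i\le|A_t\triangle H|+m+\sum_{i\in B\cap A_t}I_i.$$

By Hoeffding's inequality, except with probability $1/(MT)$, we always have
$$0\le I_i-\theta_i\le C\sqrt{\ln(2MT)/\max\{1,n_i\}}.$$
At most $lT$ packets are delivered. By the Cauchy–Schwarz inequality, these differences sum over delivered packets to at most $C\sqrt{lMT\ln(2MT)}$. The exceptional event contributes at most one to the regret, and Lemma 5 bounds the remaining terms. ∎

This bound needs no external predictor, and the coefficient of the prediction error is one.

### B. Unknown Traffic Model

**Corollary 2.** *Suppose that each $A_t$ is within distance $\eta$ of a pattern of one model of VC dimension at most $d$. Without a deadline, a BS that knows only $k$, $T$, and the MTD identities can deliver every packet with average expected waste at most*
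$$C\Big[\eta+\gamma+\ln(2T)\ln(2k)+\frac kT(d+1)\Big(\frac{2eM}{\gamma}\Big)^d\Big]$$
*per event, simultaneously for all integers $1\le\gamma\le M$.*

*Proof.* In event $t$, apply the full-delivery protocol of Theorem 1 with the patterns $\emptyset,A_1,\dots,A_{t-1}$. These sets are known, because all earlier packets were delivered. Their VC dimension is at most $\min\{k,\lceil\log_2(2T)\rceil\}$.

Let $P_t$ be a true pattern nearest to $A_t$. Call event $t$ *new* if $P_t$ is at distance at least $\gamma$ from all earlier $P_{t'}$. By Haussler's packing bound [23], a family of VC dimension at most $d$ on $M$ points, with pairwise distances at least $\gamma$, has at most $e(d+1)(2eM/\gamma)^d$ members. This bounds the number of new events.

A new event is within distance $k$ of $\emptyset$. Every other event is within distance $2\eta+\gamma$ of an earlier one. Summing the bound of Theorem 1 proves the claim. ∎

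## VII. Conclusions

We have determined the worst-case value of a traffic model for uplink access on the collision channel. Given two or more rounds, an exact model permits a vanishing relative loss exactly when its VC dimension is finite. We have found the optimal tradeoff among latency, model dimension, and model error up to absolute constants, and the exact asymptotic loss for error fractions up to $1/4$. We have also shown that dedicated grants alone fail in the worst case on disc-shaped events, and that combining them with shared grants removes this failure.

These are information-theoretic limits for synchronized bursts with error-free feedback. The protocols may ask an MTD to transmit on several RBs in one round, and the predictor of Lemma 1 is not claimed to be computationally efficient. Efficient implementations, downlink costs, and the exact loss for error fractions above $1/4$ remain open.
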